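# Guaranteed Discovery of Control-Endogenous Latent States under Stochastic Dynamics with One-Step Forward Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot crossing a wet floor in front of a television faces two kinds of randomness: its wheels slip, and the picture changes. It must model the first and may ignore the second. Can it tell them apart from observations and actions alone? The best guarantee for multi-step inverse models assumes deterministic controlled dynamics, a policy that ignores the noise, and a prediction horizon quadratic in the diameter. We remove all three requirements. Our method, Sim-State, keeps the encoders that have a consistent one-step forward model. It then selects the smallest one whose model can simulate all the others with the help of independent noise. For every finite communicating environment, we prove that this encoder, followed by a reduction that may use a step counter, gives a control-endogenous state with the fewest possible values. If the true encoder already has that many values, Sim-State recovers it up to a noise-dependent renaming, without a counter. For almost all dynamics the renaming is fixed. We also give a closed form for deterministic dynamics, a finite-sample guarantee, and a stochastic environment in which inverse models fail at every horizon.

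## 1 Introduction

An agent's observations usually mix a small system that responds to its actions with a large one that does not. The state of the first system is the *control-endogenous latent state*, and the second system is *exogenous noise*. An encoder that extracts the first lets the agent plan in a small table.

Lamb et al. (2022) proposed AC-State for learning such an encoder. It predicts an action from the current observation and a later one, and keeps the coarsest encoder that predicts optimally. Their main theorem asserts that this recovers the control-endogenous state when the dynamics are deterministic, the policy ignores the noise, and the horizon equals the diameter $D$. Levine et al. (2024) showed that the theorem needs repair. They proved it for ACDF, which adds a latent forward loss and uses horizon $2D^2+D$. The stochastic case, which Lamb et al. list as future work, is outside both results.

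What should an objective look for when the controlled system is itself random? We use the fact that everything the agent sees can be generated from the control-endogenous state and independent noise. The true latent model can therefore *simulate* every other consistent latent model. Whether one model simulates another is decided by a linear program that involves only their two tables.

Our main result, Theorem 5.1, shows that this property is enough to find the state. It allows arbitrary stochastic dynamics with no separation condition, noise that is periodic or mixes slowly, and single transitions from any policy with coverage. The result also improves the deterministic case, where the conclusion of ACDF now holds at horizon one and without the restriction on the policy (Theorem 5.2).

## 2 Prior Approaches

**Limitations of Predicting Actions:** The closest result is the ACDF theorem of Levine et al. (2024), who also show that ACDF can need a horizon of about $D^2/4$. Section 6.1 shows that under stochastic dynamics no horizon is enough. Rudolph et al. (2024) avoid choosing a horizon by propagating a one-step inverse model through a bisimulation metric. Their target is an equivalence relation on states rather than a factorization. Bastankhah et al. (2026) observe that empowerment-based representations can also miss control-relevant features in stochastic MDPs.

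**Limitations of Active Exploration:** PPE (Efroni et al., 2022a) needs resets and nearly deterministic dynamics. STEEL (Levine et al., 2025) needs no resets, but assumes deterministic dynamics and a bound on the mixing time of the noise. Stochastic dynamics have been handled when the state is a subset of given coordinates (Efroni et al., 2022b), when there is no temporally correlated noise (Mhammedi et al., 2023), and for reward maximization with a simulator (Mhammedi et al., 2024).

**Limitations of Predicting Latent States:** Our consistency condition is lumpability (Kemeny and Snell, 1960), which is the transition part of bisimulation (Givan et al., 2003). As Ni et al. (2024) note, a constant encoder satisfies it, so it must be paired with a second condition. That condition is usually reward prediction.

**Significance of This Work:** We supply a reward-free second condition and prove that it identifies the state.

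| | ACDF | STEEL | Sim-State |
|---|---|---|---|
| Endogenous dynamics | deterministic | deterministic | stochastic |
| Data | pairs up to $2D^2+D$ steps apart | one adaptive trajectory | single transitions |
| Policy | must ignore the noise | chosen by the learner | any with coverage |
| Bound on mixing of noise | not needed | needed | not needed |

Our comparison of models is a dynamic analogue of the comparison of experiments of Blackwell (1953) and Le Cam (1964). Our reduction borrows the idea behind the core of a graph (Hell and Nešetřil, 1992), together with classical facts about maps of minimal rank in a finite semigroup. We prove those facts where we use them.

## 3 Exogenous Block MDP Setting

**Notation and Assumptions:** Let $\mathcal A$ be a finite set of actions. A *table* on a finite set $Z$ is a family $U=(U_a)_{a\in\mathcal A}$ of stochastic matrices indexed by $Z$. It is *communicating* if every state can be reached from every other. Its period and cyclic classes are those of the chain under uniformly random actions.

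We identify a map $g:Z\to Y$ with the stochastic matrix whose entries are $\mathbf 1\{g(z)=y\}$. **Thus $gh$ means that $g$ is applied first.** We write $\|M\|$ for the largest $\ell_1$ norm of a row of $M$. This norm is submultiplicative and equals one on stochastic matrices.

The environment is a table $P$ on a finite, arbitrarily large set of observations $\mathcal X$. An *encoder* $f$ maps $\mathcal X$ onto a set of size $\mathrm{Range}(f)$.

**Definition 3.1 (Control-Endogenous Encoder).** An encoder $f:\mathcal X\to\mathcal S$ is *control-endogenous with table $T$* if there are

- a Markov chain $Q$ on a finite set $\Xi$,
- a nonempty set $R\subseteq\mathcal S\times\Xi$ that is closed under the dynamics $T_a(s,s')Q(e,e')$, and
- emission distributions $q(\cdot\mid s,e)$ for $(s,e)\in R$,

such that $q(x\mid s,e)>0$ implies $f(x)=s$ and

$$P_a(x,x')=\sum_{s',e'}T_a(s,s')\,Q(e,e')\,q(x'\mid s',e')\qquad\text{for all }a,x'.\tag{1}$$

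Replacing $R$ by one of its closed communicating classes preserves the definition, so we always take $R$ to be communicating.

**Assumption 3.1.** The table $P$ is communicating. The data are triples $(x,a,x')$ with $(x,a)\sim\nu$ and $x'\sim P_a(x,\cdot)$, where $\nu$ has full support. The encoder class $\mathcal F$ contains a control-endogenous encoder $f_\star:\mathcal X\to\mathcal S$, whose table we call $T$.

**Justification of Assumptions:** Definition 3.1 is the Exogenous Block MDP factorization of Efroni et al. (2022a). As in Levine et al. (2025), the observation need not reveal $e$. As in Levine et al. (2024), the observation space is finite.

A trajectory under a stationary policy that gives every action positive probability eventually enters a closed communicating class, and we take that class as $\mathcal X$. The long-run distribution $\nu$ then has full support, even if the policy reacts to the noise.

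**Goal:** An agent can always count its steps, and doing so can shrink the state it needs (Section 6.2). A *counter extension* of $P$ is a communicating class of the process $(x_t,\ t\bmod L)$, for some $L\ge1$. Every such class is closed, because this process has a stationary distribution of full support under uniform actions.

Let $r_\star$ be the least range of a control-endogenous encoder on any counter extension. The minimum is over all encoders, whether or not they lie in $\mathcal F$. In particular, no factorization of the environment itself has fewer than $r_\star$ endogenous states. Our goal is a control-endogenous encoder with $r_\star$ states.

## 4 Sim-State: Discovering Latent States by Comparing Forward Models

Each encoder has a count-based table
$$U^f_a(z,z')=\Pr\nolimits_\nu\big[f(x')=z'\mid f(x)=z,\ a\big].$$
We call $f$ *consistent* if the full observation predicts the next code no better than the current code does, that is,
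$$P_af=fU^f_a\qquad\text{for all }a.$$
Let $\mathcal F_0$ be the set of consistent encoders in $\mathcal F$. Their tables are communicating and do not depend on $\nu$.

To compare two tables, we ask whether the second can be obtained by viewing the first through a map that changes at random, independently of the actions.

**Definition 4.1 (Simulation).** Let $U$ and $V$ be tables on $Z$ and $Y$. A *link* from $U$ to $V$ is a pair $(G,G')$ of random maps $Z\to Y$ with the same marginal distribution. Its error is
$$\mathrm{err}(G,G')=\mathbb E\max_a\big\|GV_a-U_a\,\mathbb E[G'\mid G]\big\|.$$
The link is *exact* if its error is zero. Let $\delta(U,V)$ be the least error of a link. We say that $U$ *simulates* $V$ if $\delta(U,V)=0$, and write $U\simeq V$ if each simulates the other.

In terms of the joint distribution $m$ of $(G,G')$, the error is
$$\sum_g\max_a\Big\|\sum_{g'}m(g,g')\,(gV_a-U_ag')\Big\|.\tag{2}$$
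This is convex and piecewise linear in $m$. Hence $\delta$ is the value of a linear program, and the exact links form a compact convex set.

Sim-State minimizes a loss and then minimizes the range, in the same two-level form as AC-State:
$$\mathcal F_1=\arg\min_{f\in\mathcal F_0}\ \max_{g\in\mathcal F_0}\ \delta(U^f,U^g),\qquad\widehat f\in\arg\min_{f\in\mathcal F_1}\mathrm{Range}(f).\tag{3}$$

**Reducing the Learned Table:** The last step removes any noise that remains inside $U^{\widehat f}$. The *rank* of a map is the size of its image. Let $r(U)$ be the least rank of a map that has positive probability in some exact link from $U$ to itself. Call $U$ *reduced* if $r(U)$ equals its number of states. Proposition 5.2 turns any communicating table into a reduced one, using only the table.

## 5 Theoretical Analysis

The analysis has two parts. We first show that every control-endogenous encoder in $\mathcal F$ minimizes the loss. We then show that every minimizer yields a control-endogenous state. All proofs are in Appendix A.

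### 5.1 High-Level Intuition

An exogenous state can be viewed as a map that tells us which observation each endogenous state would produce. One step of the noise is then a link from $T$ to $P$. So $T$ simulates the environment, and with it every consistent table.

The converse is harder. An encoder may simulate the environment even though what it omits depends on what it keeps. For example, it might keep one distractor and omit a second distractor that follows the first. We therefore compress its table with self-simulations of minimal rank. A convexity argument shows that the compressed process is again a controlled Markov chain. After compression, every self-simulation is a permutation, and undoing that permutation produces the factorization (1).

### 5.2 Control-Endogenous Encoders Are Optimal Solutions

**Proposition 5.1.** *In a communicating environment $P$, an encoder $f$ is control-endogenous with table $T$ if and only if there is an exact link $(G,G')$ from $T$ to $P$ with $Gf=I$. In that case $f$ is consistent, $U^f=T$, and $T\simeq P$.*

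If $g$ is consistent, the constant link $(g,g)$ from $P$ to $U^g$ is exact. Simulation is transitive (Lemma A.1), so $f_\star$ has loss zero in (3). A consistent encoder thus has loss zero exactly when its table simulates $T$. Therefore
$$\mathcal F_1=\{f\in\mathcal F_0:\ U^f\simeq P\}.\tag{4}$$

### 5.3 Discovery of the Minimal Control-Endogenous Latent State

**Proposition 5.2 (Reduction).** *For every communicating table $U$, there are a reduced table $C\simeq U$ with $r(U)$ states and a periodic sequence of maps $\pi_t$ such that*
$$U_a\pi_{t+1}=\pi_tC_a\qquad\text{for all }a,t.$$

**Proposition 5.3 (Splitting).** *Let $C$ be a reduced table that simulates a communicating environment $P$. Every map $f$ satisfying $P_af=fC_a$ for all $a$ is a control-endogenous encoder with table $C$.*

**Theorem 5.1 (Sim-State discovers the minimal control-endogenous state).** *Suppose Assumption 3.1 holds.*

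*(a) Let $f$ be any member of $\mathcal F_1$, such as $\widehat f$, and let $(C,\pi_t)$ be a reduction of $U^f$ of period $L$. On every counter extension modulo $L$, the encoder $(x,t)\mapsto\pi_t(f(x))$ is control-endogenous with table $C$. It has exactly $r_\star$ states, and $r_\star=r(T)$.*

*(b) Suppose $f_\star$ has $r_\star$ states, or equivalently that $T$ is reduced. Then $\widehat f$ itself is control-endogenous. There are injective maps $\sigma_e$ such that*
$$\widehat f(x)=\sigma_e(s)\quad\text{whenever }q(x\mid s,e)>0,$$
*and $\widehat f$ satisfies Definition 3.1 with the same exogenous chain and the same emission distributions as $f_\star$.*

*(c) Let $|\mathcal A|\ge2$. For Lebesgue-almost every table $T$ on $\mathcal S$, the encoder $\widehat f$ equals $f_\star$ up to one fixed renaming of states, for every choice of noise, emissions, $\nu$ and $\mathcal F$.*

In part (b), if the observation reveals $e$, then $\widehat f$ gives a factorization in the stricter sense of Lamb et al. (2022). The renaming $\sigma_e$ cannot be identified, since both encoders are valid factorizations of the same environment.

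### 5.4 A Closed Form for Deterministic Dynamics

For deterministic dynamics we need no linear program, counter, or prediction from the raw observation. Let $\mathcal F_{\det}$ contain the encoders in $\mathcal F$ whose count-based table is deterministic. These are the encoders with zero latent forward loss. Define
$$w(f)=\mathrm{Range}(f)\,/\,\mathrm{period}(U^f).$$

**Theorem 5.2.** *Suppose Assumption 3.1 holds and $T$ is deterministic. Every $f\in\mathcal F_{\det}$ satisfies $w(f)\le w(f_\star)$, with equality if and only if $f$ is control-endogenous. If the observation reveals the exogenous state for $f_\star$, it does so for every maximizer.*

The coarsest maximizer of $w$ is thus a smallest control-endogenous encoder in $\mathcal F_{\det}$. This is the guarantee of ACDF, with horizon $1$ in place of $2D^2+D$.

### 5.5 Finite Samples

Let $\mu$ be the stationary distribution of $P$ under uniform actions. Let $\kappa\ge1$ be a known coverage bound:
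$$\mu\big(x\mid f_\star(x)\big)\le\kappa\,\nu(x,a)\qquad\text{for all }x,a.$$
For uniformly random data we may take $\kappa=|\mathcal A|/\min_s\mu(f_\star=s)$, which depends only on $T$.

Suppose all encoders take values in $\{1,\dots,N\}$. To test consistency, suppose we have a finite class $\Psi$ of predictors that contains $(x,a)\mapsto\Pr[f(x')=\cdot\mid x,a]$ for each $f\in\mathcal F$. Let $(G,G')$ be one step of the noise, meaning the link that Proposition 5.1 gives for $f_\star$.

**Theorem 5.3.** *Suppose also that Assumption 3.1 holds and $T$ is reduced. There is $\gamma\in(0,1]$, depending only on $T$, with the following property. Let $0<\epsilon\le1/2$ and $0<\eta\le\gamma\epsilon/(8\kappa)$. Run the procedure of Appendix A.6 with tolerance $\eta$ on*
$$n\ge\frac8{\eta^2}\left(\log\frac{2|\mathcal F||\Psi|}{\beta}+N^2|\mathcal A|\log\frac{3N}{\eta}\right)$$
*independent transitions. With probability at least $1-\beta$, its output $(\widehat f,\widehat U)$ has exactly $|\mathcal S|$ states, and there is a table $W$ such that*

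1. *$\max_a\|\widehat U_a-W_a\|\le5\epsilon$, and*
2. *with probability at least $1-\epsilon$ over $(G,G')$, the maps $F=G\widehat f$ and $F'=G'\widehat f$ are bijections satisfying $FW_a=T_aF'$ for all $a$.*

Item 2 says that on most steps of the noise, $\widehat f$ renames the true states and carries their dynamics exactly to $W$. Neither $|\mathcal X|$ nor $|\Xi|$ appears in the bound.

## 6 Examples

Three small environments explain the change of objective, the counter, and the predictor class.

### 6.1 Inverse Models Fail at Every Horizon

Let $x=(z,u,v)\in\{0,1\}^3$ and $a\in\{0,1\}$, with
$$z'=a,\qquad u'=v\oplus za,\qquad v'\text{ a fresh fair bit}.$$
This places the box of Popescu and Rohrlich (1994) between consecutive steps. The environment is communicating. Let $\mathcal F$ contain all encoders, and take uniformly random actions.

At horizon one, $z'$ reveals the action. At horizon $k\ge2$, the pair $(u_k,v_k)$ is uniform and independent of $x_0$ and all the actions. So the encoder $z$ predicts actions optimally at every horizon, and its forward loss is zero. It is a coarsest minimizer for both AC-State and ACDF.

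However, $z$ is not control-endogenous. Otherwise Proposition 5.1 would give $G(z)=(z,u_z,v_z)$ and $G'(a)=(a,u'_a,v'_a)$ with $u'_a\oplus v_z=za$ for all four pairs $(z,a)$. Adding these equations modulo two gives $0=1$.

Sim-State rejects this encoder. Every exact self-link of the table $z'=a$ has $G'(a)=a$, so the table is reduced. By (4) and Proposition 5.3, the encoder $z$ cannot lie in $\mathcal F_1$.

### 6.2 A Counter Can Shrink the State

Let $x=(u,c)\in\{0,1\}^2$, with $u'=u\oplus a\oplus c$ and $c'=c\oplus1$. Consistent encoders have deterministic tables. By Theorem 5.2 and its proof, a control-endogenous encoder with fewer than four states would have the form $u\oplus h(c)$. Its increment is $a\oplus c\oplus h(0)\oplus h(1)$, so it is not consistent. Four states are therefore needed without a counter.

With $c=t\bmod2$, the code $z=u\oplus(\lfloor t/2\rfloor\bmod2)$ obeys $z'=z\oplus a$, and $(z,\ t\bmod4)$ determines $x$. Two states are enough with a counter.

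### 6.3 The Predictor Class Cannot Be Dropped

Let $x=(z,y,j)\in\{0,1\}\times\{\pm1\}\times\{1,\dots,2B\}$, with $z'=a\in\{0,1\}$. Let $\mathcal F=\{z,(z,y)\}$, $c_0=1/4$ and $c_1=1/8$.

In the first environment, $y'$ has mean $\theta(z,y)=c_zy$ and $j$ is independent uniform noise. The four-state table of $(z,y)$ is reduced. Indeed, an exact self-link must preserve $z$, and comparing means shows that $\theta(G(s))$ is an affine function of $\theta(s)$. Since $\theta$ is injective and $G$ is not constant, $G$ is injective.

In the second environment, $e=(e_0,e_1)\in\{\pm1\}^2$ follows the doubly stochastic chain
$$Q(e,e')=\tfrac14\big[1+(c_0e_0+c_1e_1)(e_0'+e_1')\big].$$
We set $y=e_z$ and draw $j$ uniformly subject to $b(j)=e_{1-z}$, where $b$ is a secret, uniformly random balanced sign function. Here $z$ is control-endogenous, with a reduced table.

At stationarity under uniform actions, $(z,y,a,z',y')$ has probability $(1+c_zyy')/16$ in both environments whenever $z'=a$. In a sample of $n$ transitions, the indices $j$ are all distinct except with probability $O(n^2/B)$. Given distinctness, they form a uniform tuple independent of the rest of the sample. So $\Omega(\sqrt B)$ transitions are needed to tell whether there are two states or four, although $|\mathcal F|=2$ and $\kappa=8$ is valid for both.

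## 7 Conclusion

The minimal control-endogenous state can be identified from one-step forward models, under stochastic dynamics and under policies that react to the noise. The condition that prevents collapse is that the chosen model must simulate its competitors.

**Limitations and Future Work:** The linear programs are exponential in the number of learned states, and we report no experiments. In the stochastic case, the consistency test must predict each candidate's next code from the observation, which can require modeling noise that a bad candidate has kept. When $T$ is not reduced, Theorem 5.1(a) may use a counter, and its exogenous state need not be visible in the observation. Our finite-sample guarantee covers only reduced tables, and we have no general lower bound on $\gamma$. An efficient relaxation of (3) is a natural next step.

## A Detailed Theory

We use the following standard fact. If a communicating table has cyclic classes $\mathcal S_j$, indexed modulo its period, then for all large $k$ the states reachable from $s\in\mathcal S_j$ in exactly $k$ steps are precisely those of $\mathcal S_{j+k}$.

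### A.1 Basic Properties of Links

The *support* of a link is the support of $G$. A *symmetry* of a table $C$ is a pair of permutations $(\sigma,\sigma')$ with $\sigma C_a=C_a\sigma'$ for all $a$.

**Lemma A.1.**

1. *If a random variable $\Sigma$ determines $G$, then $\mathrm{err}(G,G')\le\mathbb E\max_a\|GV_a-U_a\mathbb E[G'\mid\Sigma]\|$.*
2. *Let $(G,G')$ and $(H,H')$ be independent links from $U$ to $V$ and from $V$ to $W$. Then $(GH,G'H')$ is a link from $U$ to $W$ whose error is at most the sum of their errors.*
3. *Let $\mathcal M$ be a nonempty set of maps. Suppose each $g\in\mathcal M$ has some $\bar g$ in the convex hull of $\mathcal M$ with $gV_a=U_a\bar g$ for all $a$. Then $U$ simulates $V$.*
4. *If $V$ is communicating, the images of the maps in the support of an exact link to $V$ cover all states of $V$.*
5. *Every exact link from a reduced table to itself is almost surely a symmetry.*
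6. *If $U\simeq V$, then $r(U)=r(V)$.*

*Proof.* (1) Apply Jensen's inequality conditionally on $G$.

(2) Write $\bar G=\mathbb E[G'\mid G]$ and $\bar H=\mathbb E[H'\mid H]$. Independence gives equal marginals and $\mathbb E[G'H'\mid G,H]=\bar G\bar H$. Now use part 1 and
$$GHW_a-U_a\bar G\bar H=G(HW_a-V_a\bar H)+(GV_a-U_a\bar G)\bar H.$$

(3) The convex weights define a Markov chain on $\mathcal M$. One step of this chain from a stationary distribution is an exact link.

(4) Suppose $y=g(z)$ for some $g$ in the support, and $V_a(y,y')>0$. The $(z,y')$ entry of $U_a\mathbb E[G'\mid G=g]$ is then positive, so $y'$ lies in the image of a map in the support. The union of the images is therefore nonempty and closed under $V$.

(5) Let $(\sigma,\sigma')$ be the link and $C$ the table. Both maps are permutations because $C$ is reduced. We have $\sigma C_a=\mathbb E[C_a\sigma'\mid\sigma]$, and the matrices $\sigma C_a$ and $C_a\sigma'$ all have the same Frobenius norm. Strict convexity of the squared norm gives $\sigma C_a=C_a\sigma'$ almost surely.

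(6) Compose an exact link from $U$ to $V$, an exact self-link of $V$ that attains $r(V)$, and an exact link from $V$ to $U$. This gives $r(U)\le r(V)$. The reverse inequality is symmetric. ∎

### A.2 Control-Endogenous Encoders Simulate the Environment

*Proof of Proposition 5.1.* Given the link, let $\Xi$ be its support and set $Q(g,g')=\Pr[G'=g'\mid G=g]$. Take $R=\mathcal S\times\Xi$, and let $(s,g)$ emit $g(s)$. Then (1) is row $s$ of the exactness condition.

Conversely, suppose Definition 3.1 holds. By (1), the observations emitted from $R$ form a set closed under $P$, so they are all of $\mathcal X$. Summing (1) over the fibers of $f$ gives $P_af=fT_a$. Hence $f$ is consistent, $U^f=T$, the table $T$ is communicating, and $P$ simulates $T$.

Let $T$ have period $d$ and cyclic classes $\mathcal S_j$, $j\in\mathbb Z_d$. Suppose $(s,e)\in R$ and $s\in\mathcal S_j$. The state $e$ can return to itself in $k$ steps for arbitrarily large multiples $k$ of $d$. In that many steps, $s$ can reach every state of $\mathcal S_j$. Hence $\mathcal S_j\times\{e\}\subseteq R$.

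Consider the stationary distribution on $R$ under uniform actions, and let $\mu_j$ be the conditional distribution of $e$ given $s\in\mathcal S_j$. Its support is $\{e:\mathcal S_j\times\{e\}\subseteq R\}$. Also $\mu_jQ=\mu_{j+1}$, because the events $s\in\mathcal S_j$ and $s'\in\mathcal S_{j+1}$ coincide.

Independently for each $j$, draw $e_j\sim\mu_j$ and then $e'_{j+1}\sim Q(e_j,\cdot)$. Given these, draw independently
$$G(s)\sim q(\cdot\mid s,e_j),\qquad G'(s)\sim q(\cdot\mid s,e'_j)\qquad(j\in\mathbb Z_d,\ s\in\mathcal S_j).\tag{5}$$
The maps $G$ and $G'$ have the same distribution, and $Gf=I$. Let $\Sigma=(G,(e_j)_j)$. For $s\in\mathcal S_j$, row $s$ of $T_a\mathbb E[G'\mid\Sigma]$ is
$$\sum_{s',e'}T_a(s,s')\,Q(e_j,e')\,q(\cdot\mid s',e')=P_a(G(s),\cdot).$$
By Lemma A.1(1), the link is exact. ∎

### A.3 Every Communicating Table Has a Reduction

*Proof of Proposition 5.2.* Let $U$ be a table on $Z$, and put $r=r(U)$.

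**Step 1: a semigroup of minimal rank.** Take an exact self-link that gives positive probability to a map of rank $r$. The product of $\ell$ independent copies is exact, so its rank is always at least $r$. Its rank equals $r$ whenever some factor has rank $r$, which happens with probability tending to one as $\ell\to\infty$. By compactness, there is an exact self-link supported on maps of rank $r$.

Let $J$ be the union of the supports of all such links. By Lemma A.1(2), $J$ is closed under products. By convexity, a single exact link $(G,G')$ has support $J$. Write $Q(g,g')=\Pr[G'=g'\mid G=g]$, and call $g'$ a *successor* of $g$ if $Q(g,g')>0$. Exactness says
$$gU_a=\sum_{g'}Q(g,g')\,U_ag'\qquad(g\in J).\tag{6}$$

For $g,h\in J$, the maps $g$, $h$ and $gh$ all have rank $r$. So $h$ maps $\mathrm{im}\,g$ bijectively onto $\mathrm{im}\,h$, and $gh$ has the same fibers as $g$.

**Step 2: removing the average.** We claim that
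$$gU_ah=U_ag'h\qquad\text{for all }a,\text{ all }g,h\in J,\text{ and every successor }g'\text{ of }g.\tag{7}$$
For $k,h\in J$, define
$$\Phi(k,h)=\sum_a\sum_{z\in\mathrm{im}\,k}\big\|(U_ah)(z,\cdot)\big\|_2^2.$$
This depends on $h$ only through its fibers, so $\Phi(k,g'h)=\Phi(k,g')$. Since $g$ maps $\mathrm{im}\,k$ bijectively onto $\mathrm{im}\,g$, equation (6) and convexity give
$$\Phi(g,h)=\sum_a\sum_{z\in\mathrm{im}\,k}\big\|(gU_ah)(z,\cdot)\big\|_2^2\ \le\ \sum_{g'}Q(g,g')\,\Phi(k,g'h)=\sum_{g'}Q(g,g')\,\Phi(k,g').$$

Average this inequality over independent $g,h,k$, each distributed as $G$. Because $G'$ is also distributed as $G$, the two sides have the same average. The inequality is therefore an equality for all $g,h,k\in J$.

By strict convexity, for each $a$ and each $z\in\mathrm{im}\,k$, the row $(U_ag'h)(z,\cdot)$ is the same for all successors $g'$. It thus equals their average, which is $(gU_ah)(z,\cdot)$. The images of the maps $k\in J$ cover $Z$ by Lemma A.1(4). This proves (7).

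**Step 3: the smaller table.** A finite semigroup contains an idempotent, so fix $p\in J$ with $pp=p$. Let $Y=\mathrm{im}\,p$. Let $\iota:Y\to Z$ be the inclusion, and let $\pi:Z\to Y$ be $p$ with its codomain restricted. Then $p=\pi\iota$, $\iota p=\iota$ and $p\pi=\pi$. Define
$$C_a=\iota U_a\pi.$$

For each $g\in J$, choose a successor $g^+$ of $gp$. Apply (7) to $gp$ with $h=p$, and multiply on the right by $\pi$:
$$(g\pi)C_a=gpU_a\pi=U_a(g^+\pi).$$
The map $g\mapsto g^+$ on the finite set $J$ has a cycle $(g_t)$. The periodic maps $\pi_t=g_t\pi$ then satisfy $\pi_tC_a=U_a\pi_{t+1}$. By Lemma A.1(3), $U$ simulates $C$.

**Step 4: the smaller table simulates the original.** Let $p'$ be a successor of $p$. Apply (7) to $p$ and multiply on the left by $\iota$:
$$\iota U_ah=\iota U_ap'h\qquad(h\in J).\tag{8}$$
The map $pp'$ permutes $\mathrm{im}\,p'$, so $p'(pp')^\ell=p'$ for some $\ell\ge2$. Put $k=p'(pp')^{\ell-1}\in J$, so that $p'pk=p'$. For any $g'\in J$, two uses of (8) give
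$$C_a\,\iota kg'=\iota U_a\,pkg'=\iota U_a\,p'pkg'=\iota U_a\,p'g'=\iota U_ag'.$$
Together with (6), this yields
$$(\iota g)U_a=C_a\sum_{g'}Q(g,g')\,\iota kg'\qquad(g\in J).$$
Since $kg'\in J$, Lemma A.1(3) applies to the set $\{\iota g:g\in J\}$. So $C$ simulates $U$.

Finally, Lemma A.1(6) gives $r(C)=r(U)=|Y|$, so $C$ is reduced. ∎

The set $J$ and the link in Step 1 can be found by linear programming from (2). The rest of the construction is explicit.

### A.4 The Reduced State Is Control-Endogenous and Minimal

*Proof of Proposition 5.3.* Let $(G,G')$ be an exact link from $C$ to $P$. The constant link $(f,f)$ from $P$ to $C$ is exact. So $(\sigma,\sigma')=(Gf,G'f)$ is an exact self-link of $C$, and by Lemma A.1(5) it is almost surely a symmetry. In particular, $f$ is onto, and $\sigma^{-1}C_a=C_a\sigma'^{-1}$.

Put $H=\sigma^{-1}G$ and $H'=\sigma'^{-1}G'$. These are the same function of $G$ and of $G'$, so they have the same distribution. Also $Hf=I$, and
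$$HP_a=\sigma^{-1}C_a\,\mathbb E[G'\mid G]=\mathbb E\big[C_a\sigma'^{-1}G'\mid G\big]=C_a\,\mathbb E[H'\mid G].$$
By Lemma A.1(1), the link $(H,H')$ is exact. Proposition 5.1 completes the proof. ∎

*Proof of Theorem 5.1.* **Part (a).** Let $\widetilde P$ be the table of any counter extension. Its projection onto $\mathcal X$ is control-endogenous with table $P$, with the counter as the exogenous chain. So $\widetilde P\simeq P$ by Proposition 5.1.

Now let the counter be modulo $L$, and put $\widetilde f(x,t)=\pi_t(f(x))$. Since
$$P_af\pi_{t+1}=fU^f_a\pi_{t+1}=f\pi_tC_a,$$
we have $\widetilde P_a\widetilde f=\widetilde fC_a$. By (4), $C\simeq U^f\simeq P\simeq\widetilde P$. Proposition 5.3 shows that $\widetilde f$ is control-endogenous. It has $r(U^f)=r(P)$ states.

Every control-endogenous encoder on any counter extension has a table $V\simeq P$. Its range is therefore at least $r(V)=r(P)$. Hence $r_\star=r(P)=r(T)$.

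**Part (b).** Put $U=U^{\widehat f}$. Since $f_\star\in\mathcal F_1$, we have $\mathrm{Range}(\widehat f)\le|\mathcal S|$. Since $r(U)=r(T)=|\mathcal S|$, equality holds.

Take the link (5) for $f_\star$. Then $(F,F')=(G\widehat f,G'\widehat f)$ is an exact link from $T$ to $U$. Compose it with an independent exact link from $U$ to $T$, and fix a value $(h,h')$ of the latter that has positive probability. By Lemma A.1(5),
$$(Fh,\ F'h')\text{ is almost surely a symmetry of }T.\tag{9}$$
Thus $F,F',h,h'$ are bijections, and $T_aF'=FhT_ah'^{-1}$ is a function of $F$. It therefore equals its conditional expectation given $F$:
$$T_aF'=FU_a\qquad\text{almost surely}.\tag{10}$$

Condition on the variables $(e_j)$ in (5). The values $F(s)$ are then independent. Each is also determined by the others, because $F$ is a bijection. So each is constant. This shows that $\widehat f$ takes a single value $\sigma_e(s)$ on the support of $q(\cdot\mid s,e)$, for every $(s,e)\in R$.

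For a given $e$, there is positive probability that $e_j=e$ for every $j$ with $\mathcal S_j\times\{e\}\subseteq R$. Hence $\sigma_e$ is injective on $\{s:(s,e)\in R\}$.

Suppose $(s,e)\in R$ and $Q(e,e')>0$. Row $s$ of (10) says that $U_a(\sigma_e(s),\cdot)$ is the image of $T_a(s,\cdot)$ under $\sigma_{e'}$. The injective renaming $(s,e)\mapsto(\sigma_e(s),e)$ therefore turns the factorization (1) for $f_\star$ into one for $\widehat f$.

**Part (c).** The case $|\mathcal S|=1$ is trivial, so let $|\mathcal S|\ge2$. We show that the exceptional tables lie in finitely many proper affine subspaces of the space of tables.

- If $r(T)=1$, a one-state table simulates $T$ by Proposition 5.2. Then some row of $T_a$ does not depend on $a$.
- If $1<r(T)<|\mathcal S|$, the map $\pi_0$ constructed in Appendix A.3 merges two states. Their rows in $T_a$ give equal mass to a fiber of $\pi_1$. That fiber is a nonempty proper subset of $\mathcal S$, since $\pi_1$ has rank $r(T)$.
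- A symmetry other than $(I,I)$ forces two different entries of $T_a$ to be equal.

For every other $T$, part (b) applies, and (9) gives $F=h^{-1}$ almost surely. The images of $G$ cover $\mathcal X$, so $\widehat f(x)=h^{-1}(f_\star(x))$ for all $x$. ∎

### A.5 Deterministic Dynamics

*Proof of Theorem 5.2.* Write $s\cdot a$ for the successor of $s$ under $a$ in a deterministic table. Let $f\in\mathcal F_{\det}$. Since $\nu$ has full support, $f(x')=f(x)\cdot a$ on every possible transition. In particular, $U^f$ is communicating.

Every $(s',e')\in R$ has a predecessor in $R$. By (1), all observations emitted from $(s',e')$ can therefore follow a common pair $(x,a)$, so $f$ is constant on them. Write $\sigma_{e'}(s')$ for this value. Then
$$\sigma_{e'}(s\cdot a)=\sigma_e(s)\cdot a\qquad\text{whenever }(s,e)\in R\text{ and }Q(e,e')>0.\tag{11}$$

Let $\mathcal S_j$ and $Z_i$ be the cyclic classes of $T$ and $U^f$. Fix $(s,e)\in R$ with $s\in\mathcal S_j$ and $\sigma_e(s)\in Z_i$. Fix also a periodic path $e=e_0,e_1,\dots$ of $Q$.

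For large $k$, the action sequences of length $k$ lead from $s$ to exactly $\mathcal S_{j+k}$, and from $\sigma_e(s)$ to exactly $Z_{i+k}$. By (11), $\sigma_{e_k}$ maps $\mathcal S_{j+k}$ onto $Z_{i+k}$. This statement is periodic in $k$, so it holds for all $k\ge0$. Averaging $|Z_{i+k}|\le|\mathcal S_{j+k}|$ over a common period gives $w(f)\le w(f_\star)$.

If equality holds, $\sigma_e$ is injective on $\mathcal S_j$, for every choice of $(s,e)$. Take $(e,j)$ as the new exogenous state, with $j$ advancing by one at each step. The renaming $(s,e)\mapsto(\sigma_e(s),(e,j))$ is injective, and by (11) it turns (1) into a factorization for $f$. Since $f_\star(x)$ determines $j$, an observation that reveals $e$ also reveals $(e,j)$.

Conversely, if $f$ is control-endogenous, exchanging the roles of $f$ and $f_\star$ gives $w(f_\star)\le w(f)$. ∎

### A.6 Finite Samples

**Procedure:** A *candidate* is a pair $(f,U)$, where $f\in\mathcal F$ and $U$ is a table on its range whose entries are multiples of $1/\lceil N/\eta\rceil$. There are at most $|\mathcal F|(3N/\eta)^{N^2|\mathcal A|}$ candidates. Every table is within $\eta$ of such a grid table, in $\ell_1$ on each row.

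Write $u_i=U_{a_i}(f(x_i),\cdot)$, and let $\mathbf 1_z$ denote a standard basis vector. We use a minimum-distance statistic in the style of Yatracos (1985):
$$\widehat\rho(f,U)=\max_{\psi\in\Psi}\frac1n\sum_{i=1}^n\Big\langle\mathrm{sign}\big(\psi(x_i,a_i)-u_i\big),\ \mathbf 1_{f(x_i')}-u_i\Big\rangle.$$

1. Keep the candidates with $\widehat\rho\le2\eta$.
2. Call a kept candidate $(f,U)$ *eligible* if $\delta(U,V)\le4\kappa\eta$ for every kept candidate $(g,V)$.
3. Output an eligible candidate with the fewest states.

*Proof of Theorem 5.3.* **The constant $\gamma$.** For a self-link $m$ of $T$, let $b(m)$ be the probability that it is not a symmetry. This is linear in $m$. By (2), the polytope of self-links splits into finitely many polytopes on which the error is affine. At any of their vertices, $b(m)>0$ implies $\mathrm{err}(m)>0$ by Lemma A.1(5). Let $\gamma$ be the minimum of $1$ and the ratios $\mathrm{err}(m)/b(m)$ at such vertices. Then
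$$\gamma\,b(m)\le\mathrm{err}(m)\qquad\text{for every self-link }m\text{ of }T.\tag{12}$$

**Concentration.** Define
$$\rho(f,U)=\mathbb E_{(x,a)\sim\nu}\big\|(P_af-fU_a)(x,\cdot)\big\|_1.$$
For each $\psi$, the summands in $\widehat\rho$ lie in $[-2,2]$ and have mean at most $\rho(f,U)$. The mean equals $\rho(f,U)$ when $\psi$ is the true predictor for $f$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ every candidate satisfies $|\widehat\rho-\rho|\le\eta$. We work on this event.

**Kept candidates are nearly simulated by $T$.** The matrix $K=\mathbb EG$ satisfies $KP_a=T_aK$ and $Kf_\star=I$. If $\lambda$ is stationary for $T$ under uniform actions, then $\lambda K$ is stationary for $P$, so $\lambda K=\mu$. Hence $K(s,x)=\mu(x\mid s)$.

By Lemma A.1(1), the link $(Gf,G'f)$ from $T$ to $U$ has error at most
$$\mathbb E\max_a\|G(fU_a-P_af)\|\le\sum_{a,s,x}\mu(x\mid s)\,\big\|(fU_a-P_af)(x,\cdot)\big\|_1\le\kappa\,\rho(f,U).$$
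For a kept candidate, this is at most $3\kappa\eta$.

**The true encoder is eligible.** Let $T^\circ$ be a grid table within $\eta$ of $T$. Then $\rho(f_\star,T^\circ)\le\eta$, so this candidate is kept. The identity link between $T$ and $T^\circ$ has error at most $\eta$ in either direction. By Lemma A.1(2), $(f_\star,T^\circ)$ is eligible. Consequently the output has at most $|\mathcal S|$ states, and $\delta(\widehat U,T)\le5\kappa\eta$.

**Identification.** Compose $(F,F')$ with an independent optimal link from $\widehat U$ to $T$. The result has error at most $8\kappa\eta\le\gamma\epsilon$. By (12), it is a symmetry with probability at least $1-\epsilon$. So there is a fixed pair $(h,h')$ for which $(Fh,F'h')$ is a symmetry with probability at least $1-\epsilon$.

This forces $\widehat f$ to have exactly $|\mathcal S|$ states, and $h,h'$ to be bijections. Put $W_a=hT_ah'^{-1}$. Whenever $(Fh,F'h')$ is a symmetry, $F$ and $F'$ are bijections and $FW_a=T_aF'$. This proves item 2.

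Finally, the triangle inequality and Jensen's inequality give
$$(1-\epsilon)\max_a\|\widehat U_a-W_a\|\le\mathbb E\max_a\|F\widehat U_a-FW_a\|\le\mathrm{err}(F,F')+\mathbb E\max_a\|T_aF'-FW_a\|\le\tfrac38\epsilon+2\epsilon.$$
Since $\epsilon\le1/2$, item 1 follows. ∎
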